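# Why are advantage estimates not enough? A tight horizon lower bound for state-wise actors with one-step evaluation and two actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting the state value from the action values changes neither the greedy action nor the natural policy gradient (NPG) update. With sampled values, however, the subtracted baseline is itself an observation. Does an actor lose anything by discarding it? We consider finite-horizon Markov decision processes with a generative model. Each iteration evaluates the current policy from fresh one-step samples, equally many at every state-action-horizon triple. We show that a full factor of the horizon $H$ can be lost.

Suppose there are two actions, $H\ge12$, the accuracy $\varepsilon$ is at most a small constant times $H$, and the number of states $S$ exceeds a fixed polynomial in $H/\varepsilon$ and $H$. Then every method in which each state learns only from its own advantage estimates needs $\Omega(SH^5/\varepsilon^2)$ queries, whatever its update rules. NPG is known to attain this rate. In contrast, for any number $A$ of actions, a state-wise rule that also reads the baseline in about $H^2\log A$ iterations needs only $O(SAH^4\log A/\varepsilon^2)$ queries. For two actions, this is the information-theoretic rate.

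## 1 Introduction

Policy optimization in a Markov decision process (MDP) is usually divided between a critic, which estimates action values, and an actor, which adjusts the action distribution at each state. NPG (Kakade, 2001), policy mirror descent, and greedy improvement all ignore a shift common to the action values of a state. Their actors therefore use only advantages.

Anonymous (2027) analyze NPG with a critic that evaluates the current policy from fresh one-step samples. They show that $O(SAH^5\log A/\varepsilon^2)$ transition queries suffice for an expected optimality gap of $\varepsilon$, and that every agent needs $\Omega(SAH^4/\varepsilon^2)$. They leave the remaining factor open. One might hope to remove it by a sharper analysis, larger batches, adaptive step sizes, or another mirror map. We keep their critic and ask what the best possible actor can achieve.

Our contributions are the following.

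- **Theorem 1 and Corollary 1** give a lower bound of $\Omega(SH^5/\varepsilon^2)$ queries for all actors that see only their own state's advantage estimates. The bound assumes two actions, equal sampling of all triples, $H\ge 12$, $\varepsilon\le cH/2$ for a universal $c$, and polynomially many states. It survives $b$ bits of advice from a coordinator who knows the MDP and every sample, if the number of states grows linearly with $b$.
- **Theorem 2 and Corollary 2** show that, with the same critic, $O(SAH^4\log A/\varepsilon^2)$ queries suffice on every MDP if the actor may occasionally read the baseline. Each state reads it at most $H^2\log A+1$ times in expectation, however small $\varepsilon$ is.

For two actions, in the regime of the lower bound, the optimal query counts are therefore

$$
\underbrace{\Theta\!\left(\frac{SH^4}{\varepsilon^2}\right)}_{\substack{\text{advantages and an occasional baseline}\\ \text{Corollary 2}}}
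\qquad\text{and}\qquad
\underbrace{\Theta\!\left(\frac{SH^5}{\varepsilon^2}\right)}_{\substack{\text{advantages only, best actor}\\ \text{Corollary 1}}}.
$$

### 1.1 Related work

Table 1 compares our results with the closest bounds under generative access.

| Method | Value passed to the earlier horizon | Queries |
|---|---|---|
| Any agent (Anonymous, 2027) | unrestricted | $\Omega(SAH^4/\varepsilon^2)$ |
| Empirical-model planning (Li et al., 2024b) | maximum over the same samples | $\widetilde O(SAH^4/\varepsilon^2)$ |
| Backward-sweep NPG (Barua & Khodadadian, 2026) | average under the updated rule | $\widetilde O(SAH^4/\varepsilon^2)$ |
| NPG (Anonymous, 2027) | average under the current rule | $O(SAH^5\log A/\varepsilon^2)$ |
| **Any advantage method, $A=2$ (Corollary 1)** | average under the current rule | $\Omega(SH^5/\varepsilon^2)$ |
| **Algorithm 1 (Corollary 2)** | average under the current rule | $O(SAH^4\log A/\varepsilon^2)$ |

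*Table 1: Transition queries for horizon-dependent kernels and rewards in $[0,1]$. The planning guarantee holds with high probability. The others concern the expected gap. Each row requires the assumptions of the cited result.*

Barua & Khodadadian (2026) reach the $H^4$ rate, for the last iterate, by changing the critic: each state is updated first, and the same samples are then averaged under the updated rule. In adversarial MDPs with known dynamics, Schlisselberg et al. (2026) save the corresponding factor $\sqrt H$ in regret by propagating a variance bonus through the critic. Theorem 1 shows that some departure from the plain scheme is necessary. Theorem 2 shows that it can be confined to the actor.

Running an online learner at each state goes back to Even-Dar et al. (2009). Jonckheere et al. (2023) allow general learners, fed with either action values or advantages. Chung et al. (2021) and Mei et al. (2022) study how baselines affect the dynamics of particular policy gradient updates. We instead ask what information subtraction removes.

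Among lower bounds, Li et al. (2024a) show that Q-learning loses a horizon factor. Levy et al. (2026) separate local learners that observe returns from learners that also observe the next state, under bandit feedback. We know of no earlier separation between advantages and action values in sample complexity.

Our construction combines a combination lock with the uniform mixing used by Anonymous (2027); see Kakade (2003) for earlier constructions of this kind. The testing argument is the standard Hellinger method (Tsybakov, 2009). When it reads every baseline, Algorithm 1 is a state-wise form of the expectation-maximization update of Dayan & Hinton (1997). Its logarithmic potential is that of Prod (Cesa-Bianchi et al., 2007) and Soft-Bayes (Orseau et al., 2017). We claim the sample bound and the occasional-baseline variant, not the update itself.

## 2 Preliminaries

### 2.1 Finite-horizon Markov decision process

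An MDP has $S$ states, $A$ actions, kernels $P^h(\cdot\mid s,a)$ for $h\in[H-1]$, and deterministic rewards $R^h(s,a)\in[0,1]$ for $h\in[H]$. For a Markov policy $\pi=(\pi^1,\dots,\pi^H)$, let $V^{\pi,h}(s)$ be the expected total reward from state $s$ at horizon $h$. A star denotes an optimal policy. Given an initial distribution $\rho$, write

$$
\operatorname{gap}(\pi):=V^{\star,1}(\rho)-V^{\pi,1}(\rho).
$$

Logarithms are natural.

### 2.2 One-step evaluation

We represent the generative oracle by one list of $n$ independent draws from $P^h(\cdot\mid s,a)$ for each triple with $h<H$. Different lists are independent. A *schedule* consists of an integer $T\ge1$ and positive batch sizes $m_0,\dots,m_{T-1}$ with sum at most $n$. We call $n$ the *budget*. It corresponds to $N=SA(H-1)n$ transition queries.

In iteration $t$, the policy $\pi_t$ is fixed first. The critic then reads the next $m_t$ entries $S^{h+1}_{t,\ell}(s,a)$ of every list. It sets $\widehat Q_t^H=R^H$ and computes, in backward order,

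$$
\begin{aligned}
\widehat Q_t^h(s,a)&=R^h(s,a)+\frac1{m_t}\sum_{\ell=1}^{m_t}\widehat V_t^{h+1}\big(S^{h+1}_{t,\ell}(s,a)\big),\\
\widehat V_t^h(s)&=\sum_a\pi_t^h(a\mid s)\,\widehat Q_t^h(s,a).
\end{aligned}
\tag{1}
$$

This is the critic of Anonymous (2027), with variable batch sizes. We call $\widehat V_t^h(s)$ the *baseline* and $\widehat A_t^h(s,a):=\widehat Q_t^h(s,a)-\widehat V_t^h(s)$ the *advantage estimate*.

### 2.3 Policy update rules

**Definition 1.** An *advantage actor* consists of a random seed $\omega$ independent of the lists, a schedule determined by $\omega$, and Borel maps $F_t^{h,s}$ such that

$$
\pi_t^h(\cdot\mid s)=F_t^{h,s}\big(\omega,\widehat A_0^h(s,\cdot),\dots,\widehat A_{t-1}^h(s,\cdot)\big),\qquad 0\le t\le T.
\tag{2}
$$

The maps may depend on $S,A,H,n$, but not on the MDP. In particular, rewards reach the actor only through the estimates.

The maps need not be continuous, monotone, or alike across states. The definition covers NPG with any step-size schedule, mirror descent with any mirror map, momentum, restarts, regret matching, and greedy policy iteration. The last policy $\pi_T$ is never evaluated, so it can represent any state-wise output rule.

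**Definition 2.** An *advantage method with $b$ bits of advice* consists of $2^b$ advantage actors and a selector. The actors share the budget $n$, the seed, and the lists. The selector sees the MDP, the seed, and all lists. It returns one iterate $\pi_{\rm out}$ of one actor.

This also covers a coordinator who broadcasts $b$ bits during the run, because each possible transcript can be built into a separate actor. Global adaptive step sizes, line searches, and adaptive batch sizes are thus allowed whenever their values fit in $b$ bits. Choosing the best iterate is free.

## 3 MDP construction

Let $A=2$, $H\ge12$, $n\ge H^2$, and $S\ge 2H$. Define

$$
L=\lfloor H/2\rfloor,\quad G=H-L,\quad \delta=\frac1{512\sqrt n},\quad J=\Big\lfloor\frac S{4L}\Big\rfloor,\quad K=S-2LJ.
$$

Then $L\delta\le1$ and $K\ge S/2\ge J$.

There are $K$ decision states $s_1,\dots,s_K$, and $\rho$ is uniform on them. The other states are absorbing. They are denoted $z_{k,j,\sigma}$, with $k\in[L]$, $j\in[J]$, and $\sigma\in\{-1,1\}$. We call horizon $L+1-k$ *level $k$*, so an episode begins at level $L$ and moves toward level $0$.

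An instance is specified by labels $\theta_{k,i}\in\{1,2\}$ and table entries $\xi_{k,j}\in[-1,1]$. At state $s_i$ and level $k\in[L]$:

- action $\theta_{k,i}$ *continues*, moving to a uniformly random decision state;
- the other action *exits*, moving to $z_{k,j,\sigma}$ with $(j,\sigma)$ uniformly random.

From horizon $L+1$ on, every state is absorbing. Rewards are zero for $h\le L$. For $h>L$ and both actions,

$$
R^h(s_i,a)=\frac12,\qquad R^h(z_{k,j,\sigma},a)=\frac12+\frac{\sigma\xi_{k,j}-k\delta}4\in[0,1].
\tag{3}
$$

Let $\mathcal M_{S,H,n}$ be the resulting family. Continuing is always optimal, and exiting at level $k$ loses $Gk\delta/4$ in expectation.

For the proof, we draw all parameters independently. The labels are uniform, and the table entries have density

$$
f(x)=\cos^2(\pi x/2),\qquad x\in[-1,1].
$$

This distribution over instances does not depend on the method.

## 4 A lower bound for advantage methods

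**Theorem 1.** *Let $c=2^{-16}$ and $C=2^{55}$. Let $A=2$, and consider integers $H\ge12$, $n\ge H^2$, $b\ge0$, and*

$$
S\ge CHn^2(b+\log n).
$$

*For every advantage method with budget $n$ and $b$ bits of advice, some $M\in\mathcal M_{S,H,n}$ satisfies*

$$
\mathbb E_M[\operatorname{gap}(\pi_{\rm out})]\ge\frac{cH^2}{\sqrt n}.
$$

**Corollary 1.** *Let $A=2$, $H\ge12$, $0<\varepsilon\le cH/2$, and $S\ge CH^9\varepsilon^{-4}\big(b+\log(H^4/\varepsilon^2)\big)$. Suppose an advantage method with $b$ bits of advice has expected gap at most $\varepsilon$ on every MDP of these dimensions. Then*

$$
N\ge\frac{c^2SH^5}{2\varepsilon^2}.
$$

The constants are not optimized. The proofs are in Appendices 8 and 9, and the idea is as follows.

If the states at the next level exit about half of the time, then continuing is better than exiting by only $O(H\delta)$. The budget is too small to detect this difference in means. The two actions may have very different noise distributions, and the later states can manipulate one of them. However, both distributions remain nearly symmetric about a common center. Their difference therefore has almost the same law as its negative, and the actor cannot tell which action is which. It too exits about half of the time. This repeats through $L$ levels, for a loss of order $HL\delta$.

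**Remark 1.** The factor $S$ does not come from padding. At least $2KL\ge SH/3$ triples have random transitions, so skipping the deterministic triples would save only a constant factor.

## 5 An actor that occasionally reads the baseline

We now allow any $A\ge2$ and any MDP. The critic is unchanged.

**Algorithm 1: Linear update with an occasional baseline**

*Require:* integers $T,m\ge1$, a number $\lambda\ge2H$, and $\beta\in(0,1]$ with $\beta\lambda^2\ge2H^2$.

1. Let $\pi_0$ be uniform.
2. For $t=0,\dots,T-1$:
   - Evaluate $\pi_t$ by (1), with $m_t=m$.
   - Draw an independent $B_t\sim\operatorname{Bernoulli}(\beta)$.
   - At every $(h,s)$, set
$$
\eta_t^h(s)=\frac1\lambda-\frac{B_t}{\beta}\,\frac{\widehat V_t^h(s)}{\lambda\big(\lambda+\widehat V_t^h(s)\big)},\qquad
\pi_{t+1}^h(a\mid s)=\pi_t^h(a\mid s)\big(1+\eta_t^h(s)\widehat A_t^h(s,a)\big).
$$
3. Return $\pi_{\widehat T}$, where $\widehat T$ is independent and uniform on $\{0,\dots,T-1\}$.

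The actor reads the baseline only when $B_t=1$. For $\beta=1$, the update reduces to $\pi_{t+1}\propto\pi_t\cdot(\lambda+\widehat Q_t)$.

**Theorem 2.** *For every MDP and every initial distribution, Algorithm 1 satisfies*

$$
\mathbb E[\operatorname{gap}(\pi_{\widehat T})]\le\frac{\lambda H\log A}{T}+\frac{H^2}{\lambda}+\frac{2(1-\beta)H^5}{\beta\lambda^3}.
\tag{4}
$$

**Corollary 2.** *Let $H,A\ge2$ and $0<\varepsilon<H$. Choose*

$$
m=1,\qquad \lambda=\frac{4H^2}{\varepsilon},\qquad T=\Big\lceil\frac{16H^3\log A}{\varepsilon^2}\Big\rceil,\qquad \beta=\min\Big\{1,\frac{H^3}{\lambda^2}\Big\}.
$$

*Then the expected gap is at most $\varepsilon$, and $N\le32SAH^4\log A/\varepsilon^2$. The expected number of iterations in which the actor reads the baseline is at most $H^2\log A+1$.*

The proofs are in Appendix 10.

## 6 Comparison of the sample requirements

We use two results of Anonymous (2027), both for $S,A,H\ge2$.

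- By their Corollary 1, NPG with $m_t=1$, a suitable constant step size, and a uniformly selected iterate has expected gap at most $\varepsilon<H$ after $\lceil3H^2(H+1)(2H+1)\log A/(4\varepsilon^2)\rceil$ iterations. This is an advantage method with $b=0$.
- By their Theorem 1, there is a universal $c'>0$ such that, for $\varepsilon<c'H$, every agent with this guarantee on all MDPs needs at least $c'^2(S-1)AH^4/\varepsilon^2$ queries.

Assume the conditions of Corollary 1 above, together with $\varepsilon<c'H$. The optimal query count among advantage methods is then $\Theta(SH^5/\varepsilon^2)$, and NPG attains it. The optimal count among all agents is $\Theta(SH^4/\varepsilon^2)$, and Algorithm 1 attains it.

The lower bound rests on two restrictions: the actor discards the baseline, and the critic averages under a rule chosen before the current samples. Removing either one restores the $H^4$ rate. Corollary 2 removes the first. Empirical-model planning and backward-sweep NPG remove the second. Thus the smoothness of the update does not determine the horizon exponent in this comparison.

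## 7 Conclusion

With one-step evaluation, two actions, and polynomially many states, no state-wise processing of advantages improves the horizon dependence of NPG. Occasional access to the baseline improves it to the optimal rate.

Our lower bound does not cover three or more independently sampled actions, small state spaces, unequal sampling of triples, or actors that read the full reward table. The proof uses two actions in an essential way, since the differences of three independent estimates determine their individual variances. These cases remain open, as does the smallest number of baseline readings that suffices.

## Appendix

## 8 Properties of the MDP family

At level $k$, we normalize values by

$$
\phi_k(v):=\frac{4v}{G}-2+k\delta.
$$

Thus $\phi_k=\phi_{k-1}+\delta$. At level $0$, a decision state has value $G/2$, and $\phi_0(G/2)=0$. At any horizon up to $L+1$, the value $v$ of $z_{k,j,\sigma}$ satisfies $\phi_k(v)=\sigma\xi_{k,j}$. The critic computes these values exactly under every policy, because both actions have the same reward and the same deterministic successor.

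**Lemma 1.** *For a policy $\pi$, let $\bar p^k$ be the probability of continuing at level $k$, averaged over the decision states. If $\bar p^k\le3/4$ for all $k\in[L]$, then $\operatorname{gap}(\pi)\ge H^2\delta/48$.*

*Proof.* Let $u^k=\phi_k\big(K^{-1}\sum_iV^{\pi,L+1-k}(s_i)\big)$. The random sign gives an exit normalized mean zero. Hence

$$
u^0=0,\qquad u^k=\bar p^k(u^{k-1}+\delta).
$$

By induction, $0\le u^k\le3\delta$. Always continuing earns $G/2$, so

$$
\operatorname{gap}(\pi)\ge\frac G4(L\delta-u^L)\ge\frac G4(L-3)\delta.
$$

For $H\ge12$, we have $G\ge H/2$ and $L-3\ge L/2\ge H/6$. ∎

We next describe the estimates. Fix one advantage actor and a value of its seed, so that the schedule is deterministic.

Index the two lists of $s_i$ at level $k$ by their roles. The *continuing list* consists of uniform indices in $[K]$. The *exit list* consists of uniform pairs $(j,\sigma)$. With this indexing, all labels, table entries, and list entries are mutually independent.

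Let $p_t^k(i)$ be the probability with which $\pi_t$ continues at $s_i$ at level $k$. Put

$$
X_t^k(i):=\phi_k\big(\widehat V_t^{L+1-k}(s_i)\big),\qquad X_t^0(i)=0.
$$

Using the entries that $s_i$ reads at level $k$ in iteration $t$, namely $I_\ell$ and $(j_\ell,\sigma_\ell)$, define

$$
U_t^k(i):=\delta+\frac1{m_t}\sum_\ell X_t^{k-1}(I_\ell),\qquad
Y_t^k(i):=\frac1{m_t}\sum_\ell\sigma_\ell\xi_{k,j_\ell}.
$$

Let $Z^k(i):=\big(U_t^k(i)-Y_t^k(i)\big)_{t<T}$. Finally, let $\mathcal G_k$ be the sigma-field generated by the labels, tables, and lists of levels $1,\dots,k$, with $\mathcal G_0$ trivial.

**Lemma 2.** *For each $k\in[L]$ and $i\in[K]$, the following hold, with $t<T$ in (a) and (c) and $t\le T$ in (b).*

*(a) $X_t^k(i)=p_t^k(i)U_t^k(i)+(1-p_t^k(i))Y_t^k(i)\in[-1,2]$.*

*(b) There is a $[0,1]$-valued Borel function $\Gamma_t$, independent of the instance and depending only on the first $t$ coordinates, such that*

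$$
p_t^k(i)=\begin{cases}\Gamma_t(Z^k(i)),&\theta_{k,i}=1,\\ 1-\Gamma_t(-Z^k(i)),&\theta_{k,i}=2.\end{cases}
$$

*(c) $X_t^k(i)$ is $\mathcal G_k$-measurable.*

*Proof.* The normalized estimates of the continuing and exiting actions are $U_t^k(i)$ and $Y_t^k(i)$. This gives the identity in (a). Induction on $k$ then gives $X_t^k(i)\in[-1,1+k\delta]\subseteq[-1,2]$.

For (b), the difference $D_t=\widehat Q_t(s_i,1)-\widehat Q_t(s_i,2)$ equals $\pm\frac G4(U_t^k(i)-Y_t^k(i))$. The sign is positive exactly when $\theta_{k,i}=1$. The advantage vector is $\big(\pi_t(2\mid s_i)D_t,\,-\pi_t(1\mid s_i)D_t\big)$. By (2) and induction on $t$, the probability of action $1$ is a fixed Borel function of $D_0,\dots,D_{t-1}$.

Part (c) follows from (a) and (b) by induction on $k$. ∎

## 9 Proof of the lower bound

Write $\mathsf W_1,\mathsf W_2$ for the Wasserstein distances and $\operatorname{TV}$ for total variation distance. For a bounded random variable $X$, or its law, define the *asymmetry*

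$$
\operatorname{as}(X):=\mathsf W_2\big(\operatorname{law}(X),\operatorname{law}(-X)\big).
$$

We use the bounded-differences inequality (McDiarmid, 1989). If a function $g$ of $r$ independent variables changes by at most $d$ when one variable changes, then

$$
\mathbb P(g>\mathbb Eg+x)\le\exp\big(-2x^2/(rd^2)\big),\qquad x>0.
\tag{5}
$$

**Lemma 3.** *The asymmetry has the following properties.*

*(a) $\operatorname{as}(\nu)\le\operatorname{as}(\nu')+2\mathsf W_2(\nu,\nu')$.*

*(b) For a finite mixture, $\operatorname{as}(\sum_rw_r\nu_r)^2\le\sum_rw_r\operatorname{as}(\nu_r)^2$.*

*(c) For independent $X_r$, constants $w_r\ge0$, and $d\in\mathbb R$, we have $\operatorname{as}(d+\sum_rw_rX_r)\le2|d|+\sum_rw_r\operatorname{as}(X_r)$.*

*Proof.* Part (a) is the triangle inequality, since reflection preserves $\mathsf W_2$. For (b), mix the optimal couplings.

For (c), take independent optimal couplings $(X_r,X_r')$, with $X_r'$ distributed as $-X_r$. Then $-d+\sum_rw_rX_r'$ has the reflected law. Minkowski's inequality gives the claim. ∎

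The next lemma shows that small asymmetry hides the sign of a whole sequence of observations.

**Lemma 4.** *Let $U_t,Y_t^\circ$, for $t<T$, be mutually independent. Suppose that $U_t$ is bounded with $\operatorname{as}(U_t)\le\alpha$, and that $Y_t^\circ$ is the mean of $m_t$ independent draws from $f$. If $\sum_tm_t\le n$, then $Z^\circ=(U_t-Y_t^\circ)_{t<T}$ satisfies*

$$
\operatorname{TV}(Z^\circ,-Z^\circ)\le\frac\pi2\,\alpha\sqrt n.
$$

*Proof.* Choose independent pairs $(U_t,U_t')$, also independent of the $Y_t^\circ$, such that $U_t'$ is distributed as $-U_t$ and $\mathbb E(U_t-U_t')^2\le\alpha^2$. Since $f$ is even, $-Z^\circ$ has the law of $(U_t'-Y_t^\circ)_{t<T}$.

Condition on all the pairs. The two vectors are now obtained by the same batch-averaging map from independent draws with densities $f(\cdot-U_t)$ and $f(\cdot-U_t')$, respectively.

Extended by zero, $\sqrt f$ is absolutely continuous on $\mathbb R$, and $\|(\sqrt f)'\|_2^2=\pi^2/4$. Therefore

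$$
\int\Big(\sqrt{f(x-u)}-\sqrt{f(x-u')}\Big)^2dx\le\frac{\pi^2}4(u-u')^2.
$$

The left side is the squared Hellinger distance. This quantity is subadditive over products, and its square root bounds total variation. Applying a common map cannot increase total variation. The conditional distance is thus at most

$$
\frac\pi2\Big(\sum_tm_t(U_t-U_t')^2\Big)^{1/2}.
$$

Averaging over the pairs, using convexity of total variation and Jensen's inequality, completes the proof. ∎

We keep the actor and seed fixed as in Appendix 8. Let $\nu_t^k$ be the empirical distribution of $X_t^k(1),\dots,X_t^k(K)$, and put $\bar p_t^k=K^{-1}\sum_ip_t^k(i)$. Let $\mathcal E_k\in\mathcal G_k$ be the event that

$$
\operatorname{as}(\nu_t^k)\le8\delta\quad\text{for all }t<T,\qquad
\bar p_t^k\le\frac34\quad\text{for all }t\le T.
$$

Let $\mathcal E_0$ be the sure event. The first condition also holds for $k=0$, since $\nu_t^0$ is the point mass at zero.

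**Lemma 5.** *Suppose $J\ge2^{52}n^2$, and let $\gamma=\exp(-2^{-52}J/n^2)$. For every $k\in[L]$, on $\mathcal E_{k-1}$,*

$$
\mathbb P(\mathcal E_k^{\,c}\mid\mathcal G_{k-1})\le6n\gamma.
$$

*Proof.* Condition throughout on $\mathcal G_{k-1}$, assume $\mathcal E_{k-1}$, and omit the superscript $k$.

*Step 1: a state cannot identify its continuing action.* Fix $i$. The variables $U_t(i)$ use disjoint list entries, so they are independent across $t$. Each is $\delta$ plus a mean of independent draws from $\nu_t^{k-1}$. Lemma 3(c) gives

$$
\operatorname{as}(U_t(i))\le10\delta.
\tag{6}
$$

The table $\xi_k$ is independent of $\mathcal G_{k-1}$ and of the lists. The $n$ indices in the exit list of $s_i$ are distinct except with probability at most $n^2/(2J)\le1/64$. Given any distinct indices, the variables $\sigma_\ell\xi_{k,j_\ell}$ are independent with density $f$, and are independent of the $U_t(i)$.

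Thus $Z(i)$ is within total variation $1/64$ of the vector $Z^\circ$ in Lemma 4, with $\alpha=10\delta$. Hence

$$
\operatorname{TV}(Z(i),-Z(i))\le\frac2{64}+\frac{5\pi}{512}\le\frac1{16}.
$$

The label $\theta_{k,i}$ is uniform and independent of $Z(i)$. By Lemma 2(b), for every $t\le T$,

$$
\mathbb E\,p_t(i)=\frac12+\frac12\,\mathbb E\big[\Gamma_t(Z(i))-\Gamma_t(-Z(i))\big]\le\frac{17}{32}.
$$

*Step 2: a similar bound holds for most tables.* Define $g_t(\xi_k)=\mathbb E[\bar p_t\mid\xi_k]$. Changing one table entry affects $p_t(i)$ only if its index occurs in the exit list of $s_i$. This has probability at most $n/J$. So $g_t$ has bounded differences $n/J$, and (5) gives

$$
\mathbb P\Big(g_t>\frac9{16}\Big)\le\exp\Big(-\frac J{512n^2}\Big)\le\gamma.
$$

From now on, condition also on a table for which $g_t\le9/16$ for all $t\le T$. The remaining randomness consists of the label and two lists of each $s_i$. It is finite-valued and independent across $i$. Applying (5) again,

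$$
\mathbb P\Big(\bar p_t>\frac34\Big)\le\exp\Big(-\frac{9K}{128}\Big)\le\gamma.
$$

*Step 3: the asymmetry contracts.* Fix $t<T$. The probability $p_t(i)$ depends only on the label and on entries read before iteration $t$. Consequently, $p_t(i)$, $U_t(i)$, and $Y_t(i)$ are independent.

The random signs make $Y_t(i)$ exactly symmetric. The law of $U_t(i)$ does not depend on the table, so (6) still holds. By Lemmas 2(a) and 3(c), the law of $X_t(i)$ given $p_t(i)=p$ has asymmetry at most $10\delta p$.

Let $\bar\nu_t$ be the average over $i$ of the laws of $X_t(i)$. Lemma 3(b) yields

$$
\operatorname{as}(\bar\nu_t)^2\le\frac{100\delta^2}K\sum_i\mathbb E\,p_t(i)^2\le100\delta^2g_t\le(7.5\,\delta)^2.
\tag{7}
$$

*Step 4: the empirical distribution is close to its mean.* Both $\nu_t$ and $\bar\nu_t$ are supported on $[-1,2]$. Their $\mathsf W_1$ distance is the integral of the absolute difference of their distribution functions. At each point, the empirical distribution function is unbiased and has variance at most $1/(4K)$. Since $K\ge J\ge2^{52}n^2$ and $\delta^4=2^{-36}n^{-2}$,

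$$
\mathbb E\,\mathsf W_1(\nu_t,\bar\nu_t)\le\frac3{2\sqrt K}\le\frac{\delta^2}{96}.
$$

Changing one $X_t(i)$ changes this distance by at most $3/K$. By (5),

$$
\mathbb P\Big(\mathsf W_1(\nu_t,\bar\nu_t)>\frac{\delta^2}{48}\Big)\le\exp\Big(-\frac{2K\delta^4}{288^2}\Big)\le\gamma.
$$

On an interval of length $3$, we have $\mathsf W_2^2\le3\mathsf W_1$. Outside the last event, therefore, $\mathsf W_2(\nu_t,\bar\nu_t)\le\delta/4$. Lemma 3(a) and (7) then give $\operatorname{as}(\nu_t)\le8\delta$.

We have excluded at most $3(T+1)\le6n$ events, each of probability at most $\gamma$. ∎

*Proof of Theorem 1.* The assumption on $S$ implies

$$
J\ge\frac S{4H}\ge2^{52}n^2(b+2\log n).
$$

Lemma 5 therefore applies, with $\gamma\le e^{-b}n^{-2}$.

Fix the seed, and draw the instance and the lists at random. For one actor, summing over the first level at which $\mathcal E_k$ fails bounds the probability of any failure by $6nL\gamma$. Over all $2^b$ actors, this probability is at most

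$$
2^b\cdot6nL\gamma\le\frac{6L}n\le\frac3H\le\frac12.
$$

On the complementary event, Lemma 1 applies to every iterate of every actor. Whatever the selector chooses,

$$
\operatorname{gap}(\pi_{\rm out})\ge\frac{H^2\delta}{48}=\frac{H^2}{24576\sqrt n}.
$$

Gaps are nonnegative. Averaging over the seed, lists, and instance thus gives an expected gap of at least $H^2/(49152\sqrt n)\ge cH^2/\sqrt n$. Some instance has expected gap at least this large. ∎

*Proof of Corollary 1.* Let $n_0=\lfloor c^2H^4/(2\varepsilon^2)\rfloor$. Then $H^2\le n_0\le H^4/\varepsilon^2$, so $S$ satisfies the condition of Theorem 1 for $n_0$.

A method with budget at most $n_0$ is also a method with budget $n_0$. On some instance, its expected gap is at least $cH^2/\sqrt{n_0}\ge\sqrt2\,\varepsilon$. The required budget therefore satisfies $n>c^2H^4/(2\varepsilon^2)$. Finally, $N=2S(H-1)n\ge SHn$. ∎

## 10 Analysis of the actor with an occasional baseline

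Fix an arbitrary MDP. The following properties of the critic are those of Anonymous (2027, Lemma 6). We include the argument because our actor differs.

**Lemma 6.** *All estimates $\widehat Q_t^h(s,a)$ and $\widehat V_t^h(s)$ lie in $[0,H-h+1]$, and $\mathbb E\,\widehat V_t^h(s)=\mathbb E\,V^{\pi_t,h}(s)$. Every $\pi_t$ in Algorithm 1 is a policy with full support.*

*Proof.* Suppose $\pi_t$ is a policy with full support, as $\pi_0$ is. The range bounds follow from (1) by backward induction. Conditional on $\pi_t$, the new samples at horizon $h$ are independent of the table $\widehat V_t^{h+1}$. The conditional means therefore satisfy the Bellman equations of $\pi_t$.

The parameter conditions give

$$
|\eta_t^h(s)|\le\max\Big\{\frac1\lambda,\frac H{\beta\lambda^2}\Big\}\le\frac1{2H}.
$$

Since $|\widehat A_t^h|\le H$, each update factor lies in $[1/2,3/2]$. The factors have mean one under $\pi_t^h(\cdot\mid s)$. Hence $\pi_{t+1}$ is also a policy with full support. ∎

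Define

$$
\Phi_t^h(s):=\mathbb E\log\Big(1+\frac{\widehat V_t^h(s)}\lambda\Big),\qquad
\kappa:=\frac{2(1-\beta)H^4}{\beta\lambda^4}.
$$

Write $P^h\Phi_t^{h+1}(s,a)=\sum_{s'}P^h(s'\mid s,a)\Phi_t^{h+1}(s')$, interpreted as zero when $h=H$.

**Lemma 7.** *For every $t<T$ and every $(h,s,a)$,*

$$
\mathbb E\log\frac{\pi_{t+1}^h(a\mid s)}{\pi_t^h(a\mid s)}\ge\frac{R^h(s,a)}{\lambda+H}+P^h\Phi_t^{h+1}(s,a)-\Phi_t^h(s)-\kappa.
$$

*Proof.* Condition on everything observed before $B_t$, and suppress the arguments. The step size $\eta$ has mean $\bar\eta=1/(\lambda+\widehat V)$ and variance at most $(1-\beta)H^2/(\beta\lambda^4)$.

On $|x|\le1/(2H)$, the second derivative of $x\mapsto\log(1+x\widehat A)$ is at least $-4H^2$. Taylor's theorem at $\bar\eta$ gives

$$
\mathbb E_{B_t}\log(1+\eta\widehat A)\ge\log(1+\bar\eta\widehat A)-\kappa
=\log\Big(1+\frac{\widehat Q}\lambda\Big)-\log\Big(1+\frac{\widehat V}\lambda\Big)-\kappa.
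\tag{8}
$$

For $r,v\ge0$ with $r+v\le H$, we have

$$
\log\Big(1+\frac{r+v}\lambda\Big)\ge\frac r{\lambda+H}+\log\Big(1+\frac v\lambda\Big).
$$

Apply this to (1), and use concavity of the logarithm for the batch average. The successor samples are independent of $\widehat V_t^{h+1}$, so

$$
\mathbb E\log\Big(1+\frac{\widehat Q_t^h(s,a)}\lambda\Big)\ge\frac{R^h(s,a)}{\lambda+H}+P^h\Phi_t^{h+1}(s,a).
$$

For $h=H$, the same inequality follows by taking $v=0$. Taking expectations in (8) proves the claim. ∎

*Proof of Theorem 2.* Sum Lemma 7 over $t<T$. The left side telescopes to at most $\log A$, because $\pi_0$ is uniform.

Next, average $(s,a)$ under the horizon-$h$ state-action distribution of an optimal policy started from $\rho$, and sum over $h$. The potentials telescope across horizons, leaving

$$
\frac{T\,V^{\star,1}(\rho)}{\lambda+H}-\sum_{t<T}\sum_s\rho(s)\Phi_t^1(s)\le H\log A+HT\kappa.
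$$

By $\log(1+x)\le x$ and Lemma 6, we have $\Phi_t^1(s)\le\mathbb E\,V^{\pi_t,1}(s)/\lambda$. Multiplying by $\lambda/T$ and rearranging gives

$$
\mathbb E[\operatorname{gap}(\pi_{\widehat T})]\le\frac{\lambda H\log A}T+\frac{H\,V^{\star,1}(\rho)}{\lambda+H}+\lambda H\kappa.
$$

Since $V^{\star,1}(\rho)\le H$, this proves (4). ∎

*Proof of Corollary 2.* The parameters are admissible, because $\lambda\ge4H$ and $\beta\lambda^2=\min\{\lambda^2,H^3\}\ge2H^2$.

Note that $T=\lceil\lambda^2\log A/H\rceil$. Each of the first two terms of (4) is therefore at most $H^2/\lambda=\varepsilon/4$. The third term vanishes if $\beta=1$. Otherwise, it is at most $2H^2/\lambda=\varepsilon/2$.

The quantity inside the ceiling exceeds one, so $N=SA(H-1)T\le32SAH^4\log A/\varepsilon^2$. Finally, the expected number of baseline readings is

$$
\beta T\le\frac{\beta\lambda^2\log A}H+1\le H^2\log A+1.
$$

∎
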